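# The optimal dynamical transition for vertex-cover backtracking with a fixed vertex order on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the transition from linear to exponential solution time can be shifted for vertex cover on random graphs of any fixed mean connectivity $c$. We consider algorithms in which all branches visit the vertices in one order, independent of the graph, and in which branching and pruning use only edges incident to visited vertices. The algorithms are otherwise arbitrary. We find an explicit line $x_*(c)$, lying strictly inside the coverable phase for every $c>0$. Covers of relative size $x>x_*(c)$ are found by a single descent. For $x<x_*(c)$, every algorithm of the class needs exponentially many nodes to find one. As $x$ approaches the line from below, the best exponent in the class is asymptotic to $[(x_*-x)/A(c)]^2$, where $A(c)$ is an explicit rate-distortion integral. We prove both the lower bound and the performance of a matching algorithm.

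---

The running time of a backtracking algorithm on random instances reflects two transitions. At the static one, solutions cease to exist. At the dynamical one, they still exist, but the algorithm starts to need exponential time to find them. Cocco and Monasson developed this picture for satisfiability [1], and Weigt and Hartmann for vertex cover [2]. The latter proposed moving the dynamical transition towards the static one by better heuristics, and lowering the exponent by better bounds. They noted that their method requires a vertex order independent of the graph. This letter determines how much can be gained under that requirement, when edges between unvisited vertices are not inspected.

Many individual heuristics have been analyzed [3–6]. The rigorous obstructions known to us are of two kinds. Certain proofs of uncoverability are exponentially long at sufficiently large connectivity [7,8]. Local, low-degree and online algorithms obey limits that are sharp to leading order as $c\to\infty$ [9–12]. These results do not locate an optimal transition at a given $c$, or give the exact cost of crossing it. We obtain both, for all $c>0$, in the fixed-order case of the priority branching trees of Alekhnovich et al. [13]. Optimizing a single descent is a control problem, in the spirit of Achlioptas and Sorkin's work on satisfiability [14]. Most of our effort goes into treating exponentially many branches that share one graph.

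**The vertex-cover decision problem:** Let $G$ have vertex set $[N]=\{1,\dots,N\}$, with each edge present independently with probability $p=c/N$. We seek at most $xN$ covered vertices that meet every edge. Equivalently, we seek an independent set $J$ of at least $(1-x)N$ uncovered vertices. The minimal covered fraction converges to a constant $x_c(c)$ [15]. For $c<e$ it is [4,5,16]

$$x_c(c)=1-\frac{2W(c)+W(c)^2}{2c},\tag{1}$$

where $W$ is the Lambert function. The first descent of [2] succeeds above $x_b(c)=1-(1-e^{-c})/c$.

Throughout, "whp" means with probability tending to one as $N\to\infty$, all other parameters being fixed. The letter $C$ denotes constants depending only on $c$, and $D_u$ is a Poisson variable of mean $u$. We use freely the law of large numbers for counts of bounded-size subgraphs of $G$, including counts weighted by the positions of their vertices.

**The algorithms:** By symmetry, the order may be taken to be $1,\dots,N$. Visiting $v$ reveals the set $\Gamma_v$ of its neighbors larger than $v$. These sets are independent. Let $\mathcal F_T$ be the information in $\Gamma_1,\dots,\Gamma_T$ and in the algorithm's random seed.

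An *ordered search* is a sequence of lists $\mathcal L_0=\{\emptyset\},\mathcal L_1,\dots,\mathcal L_N$ with two properties:

- $\mathcal L_T$ is a family of independent subsets of $[T]$, determined by $\mathcal F_T$.
- Each member of $\mathcal L_T$ restricts to a member of $\mathcal L_{T-1}$.

The *width* is $\max_T|\mathcal L_T|$, which equals the number of nodes up to a factor $N+1$. The search *succeeds* if $\mathcal L_N$ contains a set of size at least $(1-x)N$. There is no limit on the computation used to form the lists. We write $\tau_*(x,c)$ for the infimum of those $w$ for which some ordered search of width at most $e^{wN}$ succeeds whp.

Width bounds also apply to depth-first backtracking with early termination (compare [13]). Suppose that the nodes kept on level $T$, and their left-to-right order, are determined by $\mathcal F_T$. If a solution is reached within $M$ nodes, each of its ancestors is among the $M$ leftmost nodes of its level. Keeping the $M$ leftmost children of the previous list therefore gives a successful search of width $M$. Stopping as soon as all edges are covered is simulated by also continuing every node with all later vertices uncovered, at the cost of a factor $N+1$.

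The class thus contains the algorithm of [2] with one random order of levels, as used in the entropy calculation there. (Its pseudocode instead redraws the vertex at each node, which gives the same first descent.) It also contains forward checking, dominance rules on the visited part, and beam search.

**The first descent into the tree:** Let $\lambda(u)$ be the unique solution of

$$\lambda=\mathbb E\,(1-\lambda D_u)_+,\qquad\text{that is,}\qquad \lambda(u)=\max_{k\ge0}\frac{\mathbb P(D_u\le k)}{1+\mathbb E[D_u;\,D_u\le k]},\tag{2}$$

and set

$$V(u)=\int_0^u\lambda(u')\,du',\qquad x_*(c)=1-\frac{V(c)}c.\tag{3}$$

We have $1/(1+u)\le\lambda(u)\le1$. The $u$-derivative of $\mathbb E(1-\lambda D_u)_+$ lies in $[-1,-\lambda e^{-u}]$, and its $\lambda$-derivative lies in $[-u,0]$. So the slope of $\lambda$ on $[0,c]$ lies between $-1$ and $-1/C$. We call $u$ a *tie* if $1/\lambda(u)$ is an integer. There are at most $1+c$ ties in $[0,c]$.

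For $H\subseteq\{v,\dots,N\}$ write $\lambda(H)=\lambda(p|H|)$ and

$$f_v(H)=\bigl(1-\lambda(H)|\Gamma_v\cap H|\bigr)_+-\lambda(H),\qquad g_v(H)=\mathbf 1[v\in H]\,f_v(H).\tag{4}$$

Let $\mathbb E_v$ denote the average over $\Gamma_v$ given $\mathcal F_{v-1}$, with all set arguments held fixed. By (2) and Poisson approximation, $\mathbb E_vf_v(H)=O(1/N)$. Moreover $|f_v|\le1$, and $(1-\lambda d)_+-\lambda$ is $C$-Lipschitz in $\lambda\geq 1/(1+c)$, uniformly in $d$. Hence
$$\mathbb E_v[f_v(H)-f_v(H')]^2\le C|H\triangle H'|/N.$$

Take any independent set $J$, and put $a_v=\mathbf 1[v\in J]$. Let $F_v$ be the set of *available* vertices, namely those in $\{v,\dots,N\}$ with no neighbor in $J\cap[v-1]$. With $d=|\Gamma_v\cap F_v|$ and $\lambda=\lambda(F_v)$, define the *regret*

$$r_v=\mathbf 1[v\in F_v](1-\lambda d)_+-a_v(1-\lambda d)\ \ge0.$$

Step $v$ removes $\mathbf 1[v\in F_v]+a_vd$ available vertices. It therefore changes $|J\cap[v-1]|+V(p|F_v|)/p$ by $g_v(F_v)-r_v+O(p(1+|\Gamma_v|)^2)$. Summing over $v$, we find that whp, simultaneously for all $J$,

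$$|J|-(1-x_*)N=\sum_vg_v(F_v)-\sum_vr_v+O(1).\tag{5}$$

We call the left side the *gain* of $J$. The following descent has no regret.

```
procedure descent(G)
begin
   F := {1,...,N};
   for v := 1 to N do
      if v is in F and λ(p|F|)·|Γ_v ∩ F| < 1
         then mark v uncovered; remove v and Γ_v from F;
         else mark v covered; remove v from F;
end
```

Its quantities carry a superscript $0$. In particular,
$$f^0_v=f_v(F^0_v),\qquad d^0_v=|\Gamma_v\cap F^0_v|,\qquad \eta_v=1-\lambda(F^0_v)d^0_v.$$
Up to $O(1)$, the sum $\sum_vg_v(F^0_v)$ is a martingale with bounded increments. Thus $|J^0|=(1-x_*+o(1))N$ whp.

We also need the trajectory. The rule ignores the positions of the later available vertices. Given the sizes of $F^0_1,\dots,F^0_T$, the set $F^0_T$ is therefore a uniform subset of $\{T,\dots,N\}$ of its size, and the sizes form a Markov chain. The differential-equation method [17] gives $p|F^0_{tN}|\to u(t)$ uniformly, where $u(0)=c$ and

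$$\dot u=-c\,\phi\,[1+m(u)],\qquad \phi(t)=\frac{u(t)}{c(1-t)},\qquad m(u)=\mathbb E[D_u;\ \lambda(u)D_u<1].\tag{6}$$

Here $\phi$ is the density of available vertices. It is at least $e^{-c}$, because a vertex with no visited neighbor is available. So $u$ decreases at a speed bounded away from zero, and the method applies between the finitely many jumps of $m$. It also follows that, for small $\delta$, the times with $\min_d|1-\lambda(u(t))d|\le\delta$ form boundedly many intervals of total length at most $C\delta$.

An edge $(z,v)$ with $z<v$ has *length* $\ell=(v-z)/N$. It is *active* if $z,v\in F^0_z$. Each later available vertex is joined to $z$ independently with probability $p$. The uniformity of $F_z^0$ and the martingale law of large numbers give, for bounded continuous $\psi$,

$$\frac1N\sum_{\text{active}}\psi(z/N,\ell,d^0_z)\ \longrightarrow\ \int_0^1dt\;c\,\phi(t)^2\int_0^{1-t}d\ell\;\mathbb E\,\psi(t,\ell,D_{u(t)}+1)\tag{7}$$

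in probability.

**The onset of exponential time:** A search can make the first sum in (5) positive by choosing among its branches in hindsight. The next lemma limits this effect.

*Lemma 1.* Consider an ordered search of width at most $e^{wN}$. For each $v$, let $z(v)<v$ be determined by $\mathcal F_{v-1}$. Let $h_v(I)$ be determined by $I\cap[z(v)]$ and $\mathcal F_v$, with $\mathbb E_ve^{h_v(I)}\le1$ for every fixed $I$. Then whp, for all $J\in\mathcal L_N$ and all $T$,

$$\sum_{v:\ z(v)\le T<v}h_v(J)\le wN+2\ln N.\tag{8}$$

*Proof.* Condition on $\mathcal F_T$. The sum depends on $J$ only through $J\cap[T]\in\mathcal L_T$. For each member of that list, the exponential of the sum has mean at most one. Apply Markov's inequality and a union bound over the list and over $T$. ∎

We use three consequences. First, let $\mu>0$ be continuous on $[0,1]$ and put $s_v=\int_{z(v)/N}^{v/N}\mu$. Multiplying (8) by $\int_{T/N}^{(T+1)/N}\mu$ and summing gives

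$$\sum_vs_vh_v(J)\le(w+o(1))\,N\int_0^1\mu.\tag{9}$$

Second, say that $h_v$ has *lag* $\ell\le1$ if it depends on $I$ only through $I\cap[v-\ell N]$. We no longer assume it is normalized. Take $z(v)$ to be the last multiple of $\lfloor\ell N\rfloor$ below $v$, normalize, and sum (8) over these multiples. This gives

$$\sum_vh_v(J)\le\sum_v\ln\mathbb E_ve^{h_v(J)}+4wN/\ell.\tag{10}$$

Third, if also $|h_v|\le4$ and $\mathbb E_vh_v=O(1/N)$, then (10) applied to $\pm\theta h_v$ gives

$$\Bigl|\sum_vh_v(J)\Bigr|\le\theta e^{4\theta}\sum_v\mathbb E_vh_v(J)^2+\frac{5wN}{\theta\ell}.\tag{11}$$

To create a lag, replace the decisions of $J$ in the *window* $(v-\ell N,v)$ by those of $J^0$. Let $H^\ell_v$ be the set of vertices in $\{v,\dots,N\}$ with no neighbor in

$$\bigl(J\cap[v-\ell N]\bigr)\cup\bigl(J^0\cap(v-\ell N,v)\bigr).$$

For $\ell\ge1$ this is $F^0_v$. Call $v$ *$\ell$-exposed* if some vertex of $\{v\}\cup\Gamma_v$ has a neighbor in the window. If $v$ is not exposed, $F_v$ and $H^\ell_v$ agree on $\{v\}\cup\Gamma_v$. Whp at most $C\ell N$ vertices are exposed, and at most $C\ell N$ edges start in any window. Hence

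$$\sum_v|g_v(F_v)-g_v(H^\ell_v)|\le C\ell N.\tag{12}$$

For $w\le1$, apply (11) to $g_v(H^\ell_v)$ with $\theta=\ell=w^{1/3}$. Whp, $\sum_vg_v(F_v)\le Cw^{1/3}N$ for all $J\in\mathcal L_N$. Together with (5), this proves our first result.

**Theorem 1.** *Let $c>0$. If $x>x_*(c)$, the descent above succeeds whp. If $x<x_*(c)$, there is $w>0$ such that every ordered search of width at most $e^{wN}$ fails whp.*

Earlier lines have the form (3) too. The line $x_b$ corresponds to $\lambda=\mathbb P(D_u=0)$, and Gazmuri's greedy rule [3] to $\lambda=\mathbb E(1-\lambda D_u)$. The static line (1) corresponds to $\lambda=\mathbb E(1-\lambda)^{D_u}$. At $c=2$, the example of [2], the values are
$$x_c\approx0.392,\qquad x_*\approx0.418,\qquad x_b\approx0.568.$$
For small $u$ we have $\lambda(u)=(1+u)/(e^u+u)$, so that $x_*-x_c=c^4/10+O(c^5)$.

**The backtracking time:** We now determine the cost of crossing $x_*$. The mechanism is as follows. If $(z,v)$ is an edge of length $\ell$, the search can keep both decisions at $z$ until it has seen $\Gamma_v$. About $\ell N$ edges are this short, and about $\ell^2N$ of them are pending at any moment. Width $e^{wN}$ should thus buy a gain of order $\sqrt w\,N$. The best constant requires compressing the pending decisions.

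Let $f=(1-\lambda(u)D_u)_+-\lambda(u)$ and $\xi=\eta-f$, for a real parameter $\eta$. For a price $s>0$, define

$$R(\eta,u,s)=\max_a\bigl\{\mathbb E\,a\xi-s\,\mathcal I(a;f)\bigr\}-\eta_+=\max_{0\le q\le1}s\,\mathbb E\ln\bigl(1-q+qe^{\xi/s}\bigr)-\eta_+.\tag{13}$$

The first maximum is over random bits $a$ coupled to $f$, and $\mathcal I$ is mutual information. The equality is the usual rate-distortion duality [18]: write $\mathcal I$ as the minimum over $q$ of the mean relative entropy to a Bernoulli($q$) bit, and optimize for each value of $f$.

The first form shows that $R$ is continuous up to $s=0$ and convex in $s$. The variable $f$ has mean zero and lies in an interval of length one. Jensen's inequality and Hoeffding's lemma, applied to the second form, give

$$0\le R(\eta,u,s)\le\min\Bigl\{1,\Bigl(\frac1{8s}-|\eta|\Bigr)_+\Bigr\}.\tag{14}$$

Finally, put

$$B(u)=\sum_{d\ge1}\mathbb P(D_u=d-1)\int_0^\infty R\bigl(1-\lambda(u)d,u,s\bigr)\,ds,$$

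$$A(c)=\frac2{\sqrt c}\int_0^c\frac{\sqrt{B(u)}}{1+m(u)}\,du=2\int_0^1\phi(t)\sqrt{cB(u(t))}\,dt.\tag{15}$$

By (14), $B$ has at worst logarithmic singularities at the ties, so $A(c)$ is finite. For $u>0$ and $d=2$, the variable $\xi$ takes both values $-\lambda(u)<0$ and $1-\lambda(u)>0$. Thus $R>0$ for small $s$, and $B(u)$ and $A(c)$ are positive.

**Theorem 2.** *Let $c,\delta>0$, and let $w>0$ be sufficiently small in terms of $c$ and $\delta$.*

*(i) Every ordered search of width at most $e^{wN}$ fails whp at $x=x_*-(A+\delta)\sqrt w$.*

*(ii) Some ordered search of width at most $e^{wN}$, running in time $e^{wN}N^{O(1)}$, succeeds whp at $x=x_*-(A-\delta)\sqrt w$.*

*Consequently $x_c(c)<x_*(c)$ for every $c>0$, and*

$$\tau_*(x,c)=(1+o(1))\left(\frac{x_*(c)-x}{A(c)}\right)^2\qquad\text{as }x\uparrow x_*(c).$$

The next four sections prove this theorem. From now on $w$ is small. Call $J$ *thrifty* if $\sum_vr_v\le w^{1/4}N$. By the proof of Theorem 1, whp every $J\in\mathcal L_N$ with nonnegative gain is thrifty.

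**Staying close to the descent:** Write $S=J\triangle J^0$. Call $z$ *tainted* if $F_z$ and $F^0_z$ differ on $\{z\}\cup\Gamma_z$.

*Lemma 2.* There is $\gamma=\gamma(c)\in(0,1/10]$ such that, with $\rho=w^\gamma$, whp every thrifty independent set satisfies $\sum_{z\in S}|\Gamma_z|\le\rho N$.

*Proof.* Call the untainted members of $S$ *sources*. A *chain* is an increasing sequence of vertices whose consecutive terms are at graph distance at most two. A tainted vertex is within distance two of an earlier member of $S$. Every member of $S$ is therefore reached by a chain from a source.

We first bound how far chains spread, by counting increasing paths as in [19]. In a chain with the fewest steps between given ends, nonconsecutive terms are at distance at least three. Such a chain therefore lies along a self-avoiding path. The expected number of self-avoiding chains with $k$ steps is at most $N(c+c^2)^k/(k+1)!$. By Cauchy–Schwarz and the second moment of the sizes of balls, whp every set of $\sigma N$ vertices has at most $C^k\sqrt\sigma\,N$ vertices within distance $2k$. Here we may assume $C\ge2$.

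Take $\sigma$ small and $k=\lfloor\ln(1/\sigma)/(4\ln C)\rfloor$. A vertex reached from the set either lies within distance $2k$ of it or ends a self-avoiding chain with $k$ steps. So whp at most $\sigma^{1/5}N$ vertices are reached. One more use of Cauchy–Schwarz shows that, for every $T$,

$$\text{at most }\sigma N\text{ sources in }[T]\quad\Longrightarrow\quad\sum_{z\in S\cap[T]}|\Gamma_z|\le\sigma^{1/11}N.\tag{16}$$

It remains to count sources. A source $z$ is available for both $J$ and $J^0$, with the same number $d$ of available neighbors. Call it *split* if exactly one of $1-\lambda(F_z)d$ and $\eta_z$ is positive.

A source that is not split has $r_z=|1-\lambda(F_z)d|$. At most $w^{1/8}N$ of these have $r_z\ge w^{1/8}$. For the others, $p|F_z|$ lies in boundedly many intervals of total length $Cw^{1/8}$. Since $|F_z|$ drops at each source, there are at most $\sigma_0N$ unsplit sources in all, with $\sigma_0=Cw^{1/8}$.

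At a split source, $1\le d\le1+c$, and the sizes $|F_z|$ and $|F^0_z|$ lie on opposite sides of a threshold depending on $d$. Both sizes drop at each source. If $z$ is the first split source with a given $d$, the number of split sources with this $d$ is therefore at most
$$|F_z\triangle F^0_z|\le\sum_{z'\in S,\,z'<z}|\Gamma_{z'}|.$$

Treat the values of $d$ in order of first appearance. By (16), each replaces the current bound $\sigma_i$ on the density of sources by $\sigma_{i+1}=\sigma_i+\sigma_i^{1/11}$. There are at most $1+c$ such steps. A last application of (16) proves the lemma. ∎

Put $U=\bigcup_{z\in S}\Gamma_z$. Then $|U|\le\rho N$, and the sets $F_v$ and $H^\ell_v$ differ from $F^0_v$ only inside $U$.

**The role of short edges:** Let $L=\sqrt\rho$. We use the following terms.

- An edge is *short* if its length $\ell$ is less than $L$. Its *weight* is $\omega(\ell)=\min\{1,\sqrt w/\ell\}$.
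- A short edge $(z,v)$ is *simple* if no other short edge starts at $z$ or ends at $v$. This is determined by $\mathcal F_{v-1}$.
- A short edge $(z,v)$ is *regular* for $J$ if it is simple, $z$ is untainted, and $|\eta_z|\ge L$. Otherwise it is *irregular*.

A quantity is *negligible* if, for each $\varepsilon>0$ and all sufficiently small $w$, its absolute value is whp at most $\varepsilon\sqrt w\,N$. In the next lemma, the required smallness of $w$ depends only on $c$ and $\varepsilon$.

*Lemma 3.* For an ordered search of width at most $e^{wN}$, the following hold whp, uniformly over thrifty $J\in\mathcal L_N$.

(a) The total weight of the irregular edges is negligible.

(b) Up to a negligible error,
$$\sum_vg_v(F_v)=\sum_{(z,v)\text{ regular and active}}(a^0_z-a_z)f^0_v.$$

(c) On a regular active edge, $1-\lambda(F_z)d^0_z=(1+O(L))\eta_z$. Hence $r_z=(1+O(L))(a^0_z-a_z)\eta_z$.

*Proof of (a).* Put $\Omega=\sqrt w\ln(1/w)$, so that $\int_0^L\omega\le C\Omega$. Given a short edge $(z,v)$, the probability that it is not simple, or that $z$ is $L$-exposed, is at most $CL$. Such edges have total weight at most $CL\Omega N$ whp. The same bound holds for edges with $|\eta_z|<L$, because then $z/N$ lies in fixed intervals of total length $CL$.

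For every remaining irregular edge, $H^L_z$ and $F^0_z$ differ on $\{z\}\cup\Gamma_z$. Let $h_z$ be the indicator of this event times the total weight of the short edges starting at $z$, truncated at one. It has lag $L$, and $\ln\mathbb E_ze^{h_z}\le2\mathbb E_zh_z$. Moreover,

$$\sum_z\mathbb E_zh_z\le\sum_{0<v-z<LN}p\,\omega\Bigl(\frac{v-z}N\Bigr)\bigl(\mathbf 1[z\in U]+\mathbf 1[v\in U]+p|U|\bigr)\le C\rho\,\Omega N.$$

By (10), these edges have total weight at most $(C\rho\,\Omega+4w/L)N$. All three bounds are negligible.

*Proof of (b).* Define
$$b_v(H)=\mathbf 1[v\in H]\bigl(f_v(H)-f^0_v\bigr),\qquad X_v=\bigl(\mathbf 1[v\in F_v]-\mathbf 1[v\in H^L_v]\bigr)f^0_v.$$
Then

$$g_v(F_v)=g_v(F^0_v)+\bigl(\mathbf 1[v\in H^L_v]-\mathbf 1[v\in F^0_v]\bigr)f^0_v+b_v(F_v)+X_v.$$

The first term sums to $o(N)$. The second has lag $L$ and vanishes outside $U$. By (11) with $\theta=\sqrt{w/(\rho L)}$, its sum is at most $C\sqrt{wL}\,N$ in absolute value.

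For the third term, fix $\varepsilon\in(0,1)$ and let $\ell_j=2^j\varepsilon\sqrt w$, stopping at the first $\ell_j\ge1$. There $b_v(H_v^{\ell_j})=0$. As in (12), replacing $F_v$ by $H^{\ell_0}_v$ changes the sum by at most $C\varepsilon\sqrt w\,N$. What remains telescopes into the differences
$$h_v=b_v(H^{\ell_j}_v)-b_v(H^{\ell_{j+1}}_v),$$
which have lag $\ell_j$ and mean $O(1/N)$.

If $v$ lies in exactly one of these two sets, it is $\ell_{j+1}$-exposed, and $\mathbb E_vh_v^2\le C\rho$. Otherwise $\mathbb E_vh_v^2\le C|H^{\ell_j}_v\triangle H^{\ell_{j+1}}_v|/N$. This symmetric difference is contained in the union of the $\Gamma_z$ with $z\in S$ in the longer window, and each $z$ lies in at most $\ell_{j+1}N$ windows. Hence
$$\sum_v\mathbb E_vh_v^2\le C\rho\,\ell_jN.$$
Apply (11) with $\theta_j=\min\{\varepsilon^{-2},\sqrt{w/\rho}/\ell_j\}$ and sum over $j$. With $C_\varepsilon$ depending only on $c$ and $\varepsilon$, we get

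$$\Bigl|\sum_vb_v(F_v)\Bigr|\le\bigl(C\varepsilon+C_\varepsilon\sqrt\rho\,\ln(1/w)\bigr)\sqrt w\,N.$$

As $\varepsilon$ is arbitrary, this sum is negligible.

The last term $X_v$ vanishes unless a short edge ends at $v$. Let $(z(v),v)$ be the shortest such edge, of length $\ell$. If it is regular, then $X_v=(a^0_z-a_z)f^0_v$ when the edge is active, and $X_v=0$ when it is not. Let $X'_v$ be $X_v$ times the indicator that this edge is irregular. It depends on $J$ only through $J\cap[z(v)]$.

Apply (9) with $\mu=\varepsilon/\sqrt w$ and $h_v=\pm X'_v/s_v-\ln\mathbb E_ve^{\pm X'_v/s_v}$. The quantity $s_v\ln\mathbb E_ve^{\pm X'_v/s_v}$ vanishes on regular edges. On irregular ones, Hoeffding's lemma bounds it by
$$\min\{1,1/(8s_v)\}+O(1/N)\le\omega(\ell)/\varepsilon+O(1/N).$$
So $|\sum_vX'_v|$ is at most $2\varepsilon\sqrt w\,N$ plus $1/\varepsilon$ times the weight in (a). It too is negligible.

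*Proof of (c).* We have $|\lambda(F_z)-\lambda(F^0_z)|\le cL^2$ and $d^0_z\le(1+c)(1+|\eta_z|)\le C|\eta_z|/L$. ∎

**The lower bound:** We prove Theorem 2(i). It suffices to treat thrifty $J$. Fix a continuous $\nu>0$ on $[0,1]$ and take $\mu=\nu/\sqrt w$ in (9).

Let $\kappa=1-CL$, with $C$ large enough for Lemma 3(c). For each simple active edge $(z,v)$, put $z(v)=z$ and $\xi_v=\kappa\eta_z-f^0_v$. Let $\tilde a_z=a_z$ if the edge is regular, and $\tilde a_z=a^0_z$ otherwise. Distinct simple edges have distinct starts and distinct ends, so no regret is counted twice. By (5) and Lemma 3, the gain is at most

$$\sum_{\text{simple and active}}(\tilde a_z-a^0_z)\,\xi_v\tag{17}$$

plus a negligible error.

Choose $q$ to maximize $\mathbb E_v\ln Z_v$, where $Z_v=1-q+qe^{\xi_v/s_v}$. This choice is determined by $\mathcal F_{v-1}$. The derivatives towards $q=0$ and $q=1$ are nonpositive, which says that
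$$\mathbb E_v[1/Z_v]\le1\qquad\text{and}\qquad\mathbb E_v[e^{\xi_v/s_v}/Z_v]\le1.$$
Thus $h_v=\tilde a_z\xi_v/s_v-\ln Z_v$ satisfies the hypothesis of Lemma 1; for all other $v$ we take $h_v=0$. The summand in (17) equals $s_vh_v+Y_v$, where

$$Y_v=s_v\ln Z_v-a^0_z\xi_v.$$

By (9), $\sum s_vh_v\le(\sqrt w\int\nu+o(1))N$.

The variables $Y_v$ do not depend on $J$, and $|Y_v|\le C(1+|\Gamma_z|)$. So $\sum Y_v=\sum\mathbb E_vY_v+o(N)$ whp. By (13) and Poisson approximation,

$$\mathbb E_vY_v=R(\kappa\eta_z,\,p|F^0_v|,\,s_v)+O(1/N).$$

Since $R\ge0$, we may extend the sum to all active edges. Apply (7), substitute $\ell=\sqrt w\,y$, and write $\eta=1-\lambda(u(t))(D_{u(t)}+1)$. Whp, $\sum Y_v/(\sqrt w\,N)$ is at most $o(1)$ plus

$$\int_0^1dt\;c\,\phi^2\int_0^{(1-t)/\sqrt w}dy\;\mathbb E\,R\Bigl(\kappa\eta,\ u(t+\sqrt w\,y),\ \frac1{\sqrt w}\int_t^{t+\sqrt w\,y}\nu\Bigr).$$

By (14), the function $R$ here is dominated by $\min\{1,(1/(8y\min\nu)-|\eta|/2)_+\}$. Its $y$-integral is $O(1+\ln_+(1/|\eta|))$. This is integrable in $t$, by the bound on the time spent near ties.

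Dominated convergence now shows that the double integral tends to $\int c\phi^2B/\nu$ as $w\to0$. Up to a negligible error, the gain is therefore at most

$$\sqrt w\,N\int_0^1\Bigl(\nu(t)+\frac{c\,\phi(t)^2B(u(t))}{\nu(t)}\Bigr)dt.$$

Since $B(u(t))$ is integrable, the infimum of this integral over continuous positive $\nu$ is $2\int\phi\sqrt{cB}=A(c)$. Choose $\nu$ to come within $\delta/2$ of the infimum, and then take $w$ small. This proves (i). ∎

**The matching algorithm:** We prove Theorem 2(ii). Fix $\varepsilon>0$ and a time $t_0\in(0,1)$ at which $u=u(t_0)$ is not a tie. Put
$$\phi=\phi(t_0),\qquad\nu=\phi\sqrt{cB(u)},\qquad\pi_d=\mathbb P(D_u=d-1).$$

For $d\ge1$ and $y>0$, take an optimal coupling in (13) with $\eta=1-\lambda(u)d$ and $s=\nu y$. Let $\mathcal I_d(y)$ be its information and $\Pi_d(y)=\mathbb E\,a\xi-\eta_+$ its payoff. By convexity, $\mathcal I_d$ is nonincreasing and equals $-\partial_sR$ almost everywhere. Also $\Pi_d=R+s\,\mathcal I_d$. Integration by parts, using (14), gives

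$$c\phi^2\sum_d\pi_d\int_0^\infty y\,\mathcal I_d(y)\,dy=1,\qquad c\phi^2\sum_d\pi_d\int_0^\infty\Pi_d(y)\,dy=2\nu.$$

Choose $K$ large, then $\beta$ small, then $\zeta$ small. We can arrange that, with sums over $1\le d\le K$ and $1\le j\le K/\beta$,

$$c\phi^2\sum_{d,j}\pi_d\,(j+1)\beta^2\,[\mathcal I_d(j\beta)+\zeta]\le1+\varepsilon,\qquad c\phi^2\sum_{d,j}\pi_d\,\beta\,[\Pi_d(j\beta)-2\zeta]\ge2\nu-\varepsilon.\tag{18}$$

We use this design in a small time interval around $t_0$, chosen independently of $w$. The search computes the descent $J^0$ alongside its own lists.

*Cells.* Cut the interval into slots of $\beta\sqrt w\,N$ vertices. The *cell* $(i,j,d)$ consists of the first

$$n=\lfloor(1-\varepsilon)\,c\phi^2\pi_d\,\beta^2wN\rfloor$$

active edges, in order of appearance, that go from slot $i$ to slot $i+j$ and have $d^0_z=d$. Only cells lying wholly in the interval are used. By (7), whp all cells fill up if the interval is small enough.

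Give each cell a codebook of $\lfloor e^{n[\mathcal I_d(j\beta)+\zeta]}\rfloor$ independent words of length $n$. The bits are independent, with the marginal law of $a$ in the chosen coupling. A word assigns one bit to each edge of the cell.

*The search.* A cell is *pending* from the start of slot $i$ to the end of slot $i+j$. At that point the search fixes the word that maximizes $\sum\text{bit}\cdot(\eta_z-f^0_v)$ over the cell. The list holds one partial solution for each choice of words in the pending cells.

A choice of words determines the decisions as follows. Suppose $z$ is untainted, exactly one short edge starts at $z$, and this edge belongs to a cell. Then $z$ is available, and we let $a_z$ be the bit of that edge. In every other case we apply the descent rule to the branch's own available set, which incurs no regret.

This is an ordered search. At most $j+1$ cells with given $(j,d)$ are pending at once, so (18) bounds the width by $e^{wN}$. The running time is $e^{wN}N^{O(1)}$.

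*The payoff of a cell.* Whether an edge $(z,v)$ belongs to a cell is known before $\Gamma_v$ is revealed. Whp the empirical law of the degrees $d^0_v$ in each cell is therefore as close to that of $D_u$ as we wish, provided the interval is small. These degrees are independent of the codebooks, and only $\min\{d^0_v,\lceil1+c\rceil\}$ affects $f^0_v$.

Shannon's covering argument [20] now applies. Suppose the bits were drawn from the chosen coupling, conditionally on these degrees. By the law of large numbers, whp
$$\sum\text{bit}\cdot(\eta_z-f^0_v)\ge n(\mathbb E\,a\xi-\zeta),$$
and the log-likelihood ratio relative to a random word is at most $n[\mathcal I_d(j\beta)+\zeta/2]$. A random word thus reaches this payoff with probability at least $\frac12e^{-n[\mathcal I_d(j\beta)+\zeta/2]}$. So whp some word of the codebook does.

Since $u$ is not a tie, $a^0_z$ is constant on the cell. The average of $f^0_v$ over the cell is at most $\zeta/2$ in absolute value, again for a small enough interval. The selected word therefore satisfies

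$$\sum_{\text{cell}}(\text{bit}-a^0_z)(\eta_z-f^0_v)\ge n\,[\Pi_d(j\beta)-2\zeta].\tag{19}$$

For fixed $w$ there are boundedly many cells, so whp (19) holds for all of them.

*The total gain.* Choose a compact subset of $(0,1)$ that avoids the ties and carries all but $\varepsilon$ of the integral $A=\int2\phi\sqrt{cB}\,dt$. Cover it by finitely many intervals as above, on each of which the integrand varies by less than $\varepsilon$. Trim them to be disjoint, and use the descent rule outside them.

There are $O(\sqrt w\,N)$ cell edges, with constants depending on the design but not on $w$. Each causes bounded regret, so the resulting $J$ is thrifty. Cell edges are short and have weight bounded below, so by Lemma 3(a) the number of irregular ones is negligible.

On regular edges in cells, $a_z$ equals the bit. On regular active edges outside cells, $a_z=a^0_z$ by Lemma 3(c). By (5) and Lemma 3(b,c), the gain is therefore the sum of the left sides of (19), up to a negligible error.

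There are $1/(\beta\sqrt w)$ slots per unit time, and the ends of the intervals lose only $O(wN)$. By (18) and (19), the gain is at least $(A-C\varepsilon)\sqrt w\,N$ for small $w$. Taking $\varepsilon$ small proves (ii), and completes the proof of Theorem 2. ∎

**Conclusion and outlook:** With one graph-independent order, and with rules that see only edges at visited vertices, the dynamical transition of [2] can be moved from $x_b(c)$ to $x_*(c)$ and no further. A single descent reaches this line, and no subexponential amount of branching passes it. Just beyond it, the optimal exponent is $[(x_*-x)/A(c)]^2$ to leading order. A breadth-first search attains it by postponing decisions across short edges.

The lower bounds persist if the algorithm receives $o(N)$ arbitrary bits of information about the whole graph, since it could try all their values in parallel. Some restriction on the algorithms is nevertheless necessary. For $c<e$, leaf removal asymptotically reaches $x_c(c)$ in linear time, using an order that depends on the graph [4,5].

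Two questions remain open:

(i) We have determined $\tau_*$ only to leading order near $x_*$. Further away, the contributions that Lemma 3 shows to be negligible can no longer be discarded.

(ii) Our proofs do not cover orders that differ between branches, or bounds that inspect the unvisited graph, such as linear-programming bounds.
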